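\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pays}{\rightsquigarrow}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Periodic solutions determine the exact small-gain condition for exponential incremental stability of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider networks of finitely many copies of a time-invariant nonlinear system, coupled through a constant matrix. The system has a linear output and, on a convex invariant set, it has bounded Jacobians and is incrementally exponentially stable uniformly in its input. We find the exact threshold on the norm of the coupling matrix for all these networks to be stable. It is the reciprocal of the $L^2$-gain of one copy, minimized over frequency weights. Below the threshold, all autonomous networks are exponentially stable and weakly incrementally exponentially stable, with constants independent of their size. For every bound above it, some finite autonomous network has a nonconstant periodic orbit. If the invariant set is compact and the Jacobians are Lipschitz in the state, the weighted incremental gain gives the exact threshold for incremental exponential stability under arbitrary external inputs. The obstruction is then a periodic input with two periodic responses.
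\end{abstract}

\section{Introduction}
Incremental exponential stability (IES) means that any two trajectories of a system approach each other exponentially fast \cite{lohmiller,angeli,forni}. For a large system, one would like to deduce it from the properties of the components, and small-gain theorems are the usual tool \cite{zames,jiang,davydov}. Arkhis and Efimov \cite{arkhis} study two IES systems whose Jacobians need not be negative. For sufficiently small interconnection gains, they obtain IES on compact invariant sets and a weaker global property, called weak IES (WIES). Their simulations show that IES can be lost at larger gains. Two questions remain: how small must the gain be, and what goes wrong when it is not?

A classical way to improve a small-gain test is to measure the signals with a frequency weight, or multiplier \cite{iqc}. Several converse results are known. For nonlinear plants, necessity of small-gain conditions is obtained by allowing the other system in the loop to be nonlinear or time-varying \cite{shamma,treil,khongschaft}. For linear plants, frequency-dependent multipliers are exact against suitable classes of dynamic perturbations \cite{poolla,khongkao}. The result closest to ours is due to Kharitenko and Scherer \cite{kharitenko}. They show that if the Zames--Falb test fails for a linear plant, then sufficiently many copies of the plant, coupled by a suitable static nonlinearity, have arbitrarily large gain. They obtain a periodic solution when an associated finite linear program has value exactly zero. Without copies, that test is not necessary \cite{kharitenko2}.

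Unbounded gains over a family of networks do not make any one network unstable. Every member of the family could still be exponentially stable, with constants that deteriorate as the size grows. Moreover, a constant coupling matrix, unlike a nonlinear or time-varying perturbation, cannot transfer power from one frequency to another.

In this paper, we prove that finite networks with constant linear coupling nevertheless attain the threshold of the weighted test. We treat time-invariant subsystems with a linear output and bounded Jacobians that are IES uniformly in the input. Beyond the threshold, some autonomous network has an exact nonconstant periodic orbit (Theorem \ref{th:aut}). Consequently, excluding periodic orbits in all networks is enough to obtain exponential estimates that are uniform in the network size (Corollary \ref{cor}). Under an additional compactness and Lipschitz assumption, we obtain the same conclusions for IES under external inputs (Theorem \ref{th:forced}). To our knowledge, these are the first necessity results of this kind for nonlinear subsystems.

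The main new step turns an approximate oscillation into an exact one. A separation argument gives $T$-periodic signals whose power balance fails by $O(1/T)$. We show that further copies of the subsystem can act as frequency mixers and supply the missing power. No nondegeneracy condition on the nonlinearity is needed.

\textbf{Notation}
\begin{itemize}
\item $|\cdot|$ denotes the Euclidean norm and the induced matrix norm, $1_V$ is the indicator of a set $V$, and $a_+=\max(a,0)$.
\item Signals are Borel functions on $\R$, $\|\cdot\|_2$ is the norm of $L^2(\R)$, and $(\sigma_su)(t)=u(t+s)$.
\item $\Omega_T=\frac{2\pi}{T}\mathbb{Z}$. A $T$-periodic signal $u$ has Fourier coefficients $\hat u(\omega)$, $\omega\in\Omega_T$, and norm $\|u\|_T=(\sum|\hat u(\omega)|^2)^{1/2}$. The projection $P_V$ keeps the harmonics in $V$.
\item For sequences on $\Omega_T$, $\|\cdot\|$ is the $\ell^2$ norm. Inequalities and square roots are taken entrywise.
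\item A set $V\subset\R$ is symmetric if $V=-V$. Accumulation points are always finite.
\item $c$ denotes a positive constant that may change from line to line. It never depends on the size of the network or on the period $T$.
\end{itemize}

\section{Preliminaries}
The subsystem is
\begin{equation}\label{cell}
\dot x=f(x,u),\qquad y=Cx,
\end{equation}
where $x\in\R^n$, $u\in\R^p$, $y\in\R^q$, the map $f$ is $\mathcal C^1$, and $f(0,0)=0$. A \emph{network} is a system
\begin{equation}\label{net}
\begin{aligned}
\dot x_j&=f(x_j,u_j),\quad y_j=Cx_j,\quad 1\le j\le N,\\
u&=Ay+d(t).
\end{aligned}
\end{equation}
Here $N\ge1$ is arbitrary, $u$ and $y$ are the stacked inputs and outputs, $A\in\R^{Np\times Nq}$ is constant, and $d$ is locally bounded. The state is $z=(x_1,\dots,x_N)$. The network is \emph{autonomous} if $d=0$.

\begin{definition}
The network \eqref{net} is IES on a forward invariant set if there are $K,\alpha>0$ such that any two solutions in this set satisfy, for all $t\ge t_0$,
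\[|z(t)-\tilde z(t)|\le Ke^{-\alpha(t-t_0)}|z(t_0)-\tilde z(t_0)|.\]
Following \cite{arkhis}, it is WIES if this holds with $K$ replaced by $\chi(1+|z(t_0)|+|\tilde z(t_0)|)$, where $\chi$ is continuous and strictly increasing with $\chi(0)=0$.
\end{definition}

\begin{remark}
Networks built from finitely many different types of subsystems are included: take for \eqref{cell} the direct product of the types. A feedback interconnection of two systems is then a network with $N=1$.
\end{remark}

\section{Problem statement}
We seek the supremum of the numbers $\rho$ such that every network with $|A|\le\rho$ is (W)IES.

\begin{assumption}\label{as1}
There is a closed convex set $X\subset\R^n$, with $0$ in its interior, that is forward invariant for \eqref{cell} under every locally bounded input. The Jacobians $\partial_xf,\partial_uf$ are bounded on $X\times\R^p$. There are $K,\lambda>0$ such that any two solutions in $X$ with the same input satisfy
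\[|x(t)-\tilde x(t)|\le Ke^{-\lambda(t-\tau)}|x(\tau)-\tilde x(\tau)|,\quad t\ge\tau.\]
\end{assumption}

The choice $X=\R^n$ is allowed, and no sign condition is imposed on $\partial_xf$. Unlike in \cite{arkhis}, the subsystem is time-invariant and must be IES for every input. The next assumption is used only for networks with external inputs.

\begin{assumption}\label{as2}
The set $X$ is compact, and $\partial_xf,\partial_uf$ are Lipschitz in $x\in X$, uniformly in $u$.
\end{assumption}

Assumption \ref{as1} is in force from now on. The set $X^N$ is then forward invariant for \eqref{net}. For $|A|\le\rho$, the vector field of \eqref{net} is Lipschitz on $X^N$ with a constant independent of $N$, $A$ and $d$. All solutions below are taken in $X^N$.

\subsection{The steady-state response}
Along any solution in $X$, the transition matrix of the displacement dynamics $\dot{\delta x}=\partial_xf(x,u)\delta x$ satisfies $|\Phi(t,s)|\le Ke^{-\lambda(t-s)}$. Joining two initial states and two inputs by segments gives
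\begin{multline}\label{iss}
|x(t)-\tilde x(t)|\le Ke^{-\lambda(t-\tau)}|x(\tau)-\tilde x(\tau)|\\
+c\int_\tau^te^{-\lambda(t-s)}|u(s)-\tilde u(s)|\,ds.
\end{multline}
As usual for convergent systems \cite{pavlov}, a bounded input $u$ therefore has a unique bounded solution $x_u:\R\to X$. It is the limit, as $\tau\to-\infty$, of the solutions with $x(\tau)=0$. The operator $Gu=Cx_u$ is causal and time-invariant. With $\Phi_u$ the transition matrix along $x_u$, put
\begin{align*}
H_u(t,s)&=C\,\Phi_u(t,s)\,\partial_uf(x_u(s),u(s)),\\
(G'_uv)(t)&=\int_{-\infty}^tH_u(t,s)v(s)\,ds,\\
\Lambda_u(\omega)&=\int_0^\infty H_u(t,0)e^{-i\omega t}dt.
\end{align*}
Then $|H_u(t,s)|\le ce^{-\lambda(t-s)}$, so $\Lambda_u$ is analytic near the real axis. The matrix $\Lambda_0$ is the frequency response of the linearization at the origin. For bounded $u,v$,
\begin{equation}\label{mv}
G(u+v)-Gu=\int_0^1G'_{u+\theta v}v\,d\theta .
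\end{equation}

We use two consequences of \eqref{iss}. First, by Young's inequality and \eqref{cell}, there is $\ell>0$ independent of $T$ such that, for bounded $T$-periodic $u,\tilde u$,
\begin{equation}\label{lip}
\|Gu-G\tilde u\|_T^2+\|\tfrac{d}{dt}(Gu-G\tilde u)\|_T^2\le\ell^2\|u-\tilde u\|_T^2 .
\end{equation}
The same holds for $\|\cdot\|_2$ if $u,\tilde u$ are bounded and $u-\tilde u\in L^2$.

Second, consider the fading-memory norm (compare \cite{boyd})
\[\|u\|_*=\sup_te^{-\lambda|t|/2}|u(t)|.\]
If bounded signals converge in this norm to a bounded signal, then their responses converge locally uniformly and their kernels converge pointwise. By dominated convergence, $\Lambda_u(\omega)$ is jointly continuous in $\omega\in\R$ and in $u$ for this norm. Likewise, for bounded $u,v$, the quotient $(G(u+\varepsilon v)-Gu)/\varepsilon$ converges boundedly and pointwise to $G'_uv$ as $\varepsilon\to0$.

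\subsection{The weighted gains}
Let $\mathcal D$ be the set of scalar real-rational transfer functions $D$ such that $D$ and $1/D$ are proper and stable. Let $\mathcal R_0=\{0\}$, and let $\mathcal R_1$ be the set of all bounded inputs. Write $G_ru=G(r+u)-Gr$, and define
\begin{equation}\label{gain}
\gamma_k=\inf_{D\in\mathcal D}\ \sup_{r\in\mathcal R_k}\ \sup_{0\ne u\in L^2\cap L^\infty}\frac{\|DG_ru\|_2}{\|Du\|_2},\quad k=0,1.
\end{equation}
These numbers involve only one copy of \eqref{cell}, and $\gamma_0\le\gamma_1\le\ell$. The choice $D=1$ gives the usual $L^2$-gain and incremental $L^2$-gain.

\section{Main results}
The first result concerns autonomous networks, and the second concerns networks with external inputs.

\begin{theorem}\label{th:aut}
Let Assumption \ref{as1} hold and let $\rho>0$.
\begin{enumerate}
\item If $\rho\gamma_0<1$, then every autonomous network with $|A|\le\rho$ satisfies $|z(t)|\le K_1e^{-\alpha t}|z(0)|$ and is WIES on $X^N$, with a polynomial $\chi$. The positive constants in these estimates and the function $\chi$ are independent of $N$ and $A$.
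\item If $\rho\gamma_0>1$, then some autonomous network with $|A|\le\rho$ has a nonconstant periodic solution in $X^N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:forced}
Let Assumptions \ref{as1} and \ref{as2} hold and let $\rho>0$.
\begin{enumerate}
\item If $\rho\gamma_1<1$, then every network with $|A|\le\rho$ is IES on $X^N$, with constants independent of $N$, $A$ and $d$.
\item If $\rho\gamma_1>1$, then for some $T>0$, some network with $|A|\le\rho$ and a bounded $T$-periodic input $d$ has two distinct $T$-periodic solutions in $X^N$.
\end{enumerate}
\end{theorem}

The second parts are proved in Section \ref{sec:per}. The first parts follow the usual multiplier argument. Both use the next estimate.

\begin{lemma}\label{lem:forget}
Let $x$ and $x+\xi$ be solutions of \eqref{cell} in $X$ on $[\tau,t]$, with inputs $r$ and $r+u$. Let $\tilde x$ and $\tilde x+\tilde\xi$ be another such pair with the same inputs. Suppose that either Assumption \ref{as2} holds, or $r=0$ and $x=\tilde x=0$. Then
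\[|\xi(t)-\tilde\xi(t)|\le ce^{-\lambda(t-\tau)}\Big(|\xi(\tau)|+|\tilde\xi(\tau)|+\int_\tau^t|u|\Big).\]
\end{lemma}
\begin{proof}
The second case is Assumption \ref{as1}. In the first case, Assumption \ref{as1} reduces the claim to $\xi(\tau)=\tilde\xi(\tau)=0$. Let $x_\theta,\tilde x_\theta$ start from $x(\tau),\tilde x(\tau)$ with input $r+\theta u$, and let $\Phi_\theta,\tilde\Phi_\theta$ be their transition matrices. Then
\[\xi(t)=\int_0^1\!\!\int_\tau^t\Phi_\theta(t,s)\,\partial_uf(x_\theta,r+\theta u)\,u\,ds\,d\theta,\]
and similarly for $\tilde\xi$. Since $X$ is bounded, $|x_\theta(s)-\tilde x_\theta(s)|\le ce^{-\lambda(s-\tau)}$. The differences of the Jacobians obey the same bound. Variation of constants gives
\[|\Phi_\theta(t,s)-\tilde\Phi_\theta(t,s)|\le ce^{-\lambda(t-s)}e^{-\lambda(s-\tau)}.\]
Thus the two integrands differ by at most $ce^{-\lambda(t-\tau)}|u(s)|$.
\end{proof}

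\emph{Proof of part 1 of Theorems \ref{th:aut} and \ref{th:forced}:}
Suppose $\rho\gamma_k<1$. Choose $D$ for which the supremum $\gamma$ in \eqref{gain} satisfies $\rho\gamma<1$. Let $z$ and $z+\xi$ be two solutions of \eqref{net}, with $z=0$ if $k=0$. Denote the stacked inputs of their subsystems by $r$ and $r+u$, so that $u=A(C\xi_j)_j$.

Fix $t_1>0$, set $r=u=0$ outside $[0,t_1]$, and write $\|\cdot\|_{[0,t_1]}$ for the norm of $L^2(0,t_1)$. By Lemma \ref{lem:forget}, $C\xi_j=G_{r_j}u_j+\zeta_j$ on $[0,t_1]$, and Minkowski's inequality gives
\[\|\zeta\|_{[0,t_1]}\le c|\xi(0)|+c\int_0^{t_1}e^{-\lambda s}|u(s)|\,ds .\]
Apply the gain bound to $D^{-1}(1_{[0,t_1]}Du_j)$, which equals $u_j$ up to time $t_1$. By causality,
\[\|DG_{r_j}u_j\|_{[0,t_1]}\le\gamma\|Du_j\|_{[0,t_1]}.\]
Since $D$ commutes with $A$, we get $(1-\rho\gamma)\|Du\|_{[0,t_1]}\le c\|\zeta\|_{[0,t_1]}$. Hence, for any $t_2>0$,
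\[\|u\|_{[0,t_1]}\le c|\xi(0)|+c\int_0^{t_2}|u|+ce^{-\lambda t_2}\|u\|_{[0,t_1]}.\]
Fix $t_2$ so that the last coefficient is at most $1/2$, and bound the integral by Gronwall's inequality. Letting $t_1\to\infty$ and using \eqref{iss}, we obtain
\[\sup_{t\ge0}|\xi(t)|^2+\int_0^\infty|\xi|^2\le c|\xi(0)|^2 .\]
This holds from every initial time, so $t|\xi(t)|^2\le c\int_0^t|\xi|^2\le c|\xi(0)|^2$. Thus $|\xi|$ is halved in a fixed time, and $|\xi(t)|\le K_1e^{-\alpha t}|\xi(0)|$. This proves all the claims except WIES.

Let $k=0$, and let $J(z)$ be the Jacobian of \eqref{net}. The last estimate gives $|e^{J(0)t}|\le K_1e^{-\alpha t}$. There is $\delta>0$, independent of $N$ and $A$, such that $|J(z)-J(0)|\le\alpha/(2K_1)$ for $|z|\le\delta$. Two solutions stay in this ball after the time
\[t_*=\alpha^{-1}\ln\big(1+K_1(|z(0)|+|\tilde z(0)|)/\delta\big).\]
Their distance grows by a factor of at most $e^{ct_*}$ before $t_*$. Afterwards it is multiplied by at most $K_1e^{-\alpha(t-t_*)/2}$. This is WIES with a polynomial $\chi$. \hfill$\blacksquare$

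\begin{corollary}\label{cor}
Under Assumption \ref{as1}, the following are equivalent for $\rho>0$:
\begin{enumerate}
\item no autonomous network with $|A|<\rho$ has a nonconstant periodic solution in $X^N$;
\item each of these networks is WIES on $X^N$;
\item for each $\rho'<\rho$, the autonomous networks with $|A|\le\rho'$ are exponentially stable on $X^N$ with common constants;
\item $\rho\gamma_0\le1$.
\end{enumerate}
If Assumption \ref{as2} also holds, then $\rho\gamma_1\le1$ is equivalent to IES of all networks with $|A|<\rho$. It is also equivalent to uniqueness, in all these networks, of the periodic response to each bounded periodic input.
\end{corollary}
\begin{proof}
If $\rho\gamma_k\le1$, apply part 1 of the theorems to each $\rho'<\rho$. Otherwise, apply part 2 to some $\rho'\in(1/\gamma_k,\rho)$. The resulting periodic solutions violate each of the other properties.
\end{proof}

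\begin{remark}
The thresholds are exact for the family of all networks. A particular matrix of larger norm may still give a stable network. We give no bound on the size of the oscillating network, and we do not claim that its orbit is attracting.
\end{remark}

\section{Construction of the periodic solutions}\label{sec:per}
Fix $k\in\{0,1\}$, and let Assumption \ref{as2} hold if $k=1$. Suppose $\rho\gamma_k>1$, and choose
\[1/\gamma_k<\rho_0<\rho_1<\rho .\]

\subsection{From a power balance to a network}
Consider the pairs of power spectra
\[(a,b)=\big(|\hat u|^2,\ |\widehat{G_ru}|^2\big)\in\ell^1(\Omega_T)\times\ell^1(\Omega_T),\]
where $r\in\mathcal R_k$ is $T$-periodic and $u$ is a real $T$-periodic trigonometric polynomial. Let $\mathcal C_T$ be the closed convex cone that they generate. Adding pairs corresponds to placing copies of \eqref{cell} side by side.

By \eqref{lip}, $\mathcal C_T$ also contains the pairs given by bounded periodic $u$, and hence their integrals with respect to a parameter. Its elements are pairs of even nonnegative sequences with
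\begin{equation}\label{tight}
\textstyle\sum(1+\omega^2)b(\omega)\le\ell^2\sum a(\omega).
\end{equation}
In particular, $b\ne0$ implies $a\ne0$. Also, $b$ stays in a compact subset of $\ell^1$ when $\sum a$ is bounded.

Call $(a,b)\in\mathcal C_T$ \emph{self-sustaining} if $a$ has finite nonempty support and $a<\rho^2b$ on that support. The next lemma uses cyclically shifted copies, as in \cite{kharitenko}, and a fixed point for the high harmonics, as in the describing function method \cite{bergen}.

\begin{lemma}\label{lem:real}
Let $(a,b)\in\mathcal C_T$ be self-sustaining. Then there are $N$, a matrix $A$ with $|A|\le\rho$, $T$-periodic $r_j\in\mathcal R_k$, and continuous $T$-periodic $u_j$ such that
\begin{equation}\label{loop}
u=A\,(G_{r_j}u_j)_{j=1}^N,\qquad \hat u(\omega)\neq0\ \text{ on }\supp a .
\end{equation}
\end{lemma}
\begin{proof}
Put $Q=\supp a$. Approximate $(a,b)$ by a finite combination of generators with rational weights. Project the inputs onto the harmonics in $Q$; by \eqref{lip}, this changes the pair arbitrarily little. After clearing denominators, we obtain a finite family $(r_j,U_j)$ in which the stacked signal $U$ has harmonics only in $Q$. With $\mathbf GU=(G_{r_j}U_j)_j$, there is $\delta>0$ such that
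\[0<|\hat U(\omega)|<\rho|\hat Y(\omega)|,\qquad\omega\in Q,\]
for $Y=\mathbf G(U+v)$ and all bounded $T$-periodic $v$ with $\|v\|_T\le\delta$.

Take an integer $M$ with $\varpi:=2\pi M/T>2\max Q$. For $\omega\in\Omega_T$ congruent modulo $\varpi$ to some $\omega_0\in Q$, set
\[\hat A_v(\omega)=\hat U(\omega_0)\hat Y(\omega_0)^*/|\hat Y(\omega_0)|^2 .\]
Set $\hat A_v(\omega)=0$ otherwise. This function is $\varpi$-periodic, conjugate symmetric, and bounded by $\rho$. It is therefore the frequency response of an operator
\[\mathcal A_vY=\sum_{l=0}^{M-1}A_l\,\sigma_{lT/M}Y\]
with real matrices $A_l$.

The signal $\Gamma(v)=\mathcal A_vY-U$ has no harmonics in $[-\varpi/2,\varpi/2]$. Its other harmonics are those of $\mathcal A_vY$. With $R=\rho\ell(\|U\|_T+\delta)$, inequality \eqref{lip} gives
\[\|\tfrac d{dt}\Gamma(v)\|_T\le R,\qquad\|\Gamma(v)\|_T\le2R/\varpi.\]
For large $M$, the continuous map $\Gamma$ thus preserves the set $\{v:\|v\|_T\le\delta,\ \|\dot v\|_T\le R\}$. This set is convex and compact for $\|\cdot\|_T$, so Schauder's theorem gives a fixed point $v$. It satisfies $U+v=\mathcal A_v\mathbf G(U+v)$.

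Now take the $M$ shifts of the family $(r_j,U_j+v_j)$ by multiples of $T/M$. They satisfy \eqref{loop} with the block circulant matrix $A$ built from the $A_l$, and $|A|=\max|\hat A_v|\le\rho$.
\end{proof}

It remains to find a self-sustaining pair. If $\rho|\Lambda_0(\omega)|>1$ for some $\omega$, we may take $\omega>0$ by continuity. A small sinusoidal input of frequency $\omega$, in a suitable direction, then gives such a pair. We therefore assume
\begin{equation}\label{linok}
\rho\sup_\omega|\Lambda_0(\omega)|\le1 .
\end{equation}

\subsection{Frequencies at which the subsystem is nearly linear}
Define the symmetric set
\begin{multline*}
\cE=\{\omega\in\R:\ \Lambda_u(\omega)=\Lambda_0(\omega)\\
\text{for all bounded continuous }u\}.
\end{multline*}
Suppose that $\cE$ had an accumulation point. Analyticity and time invariance would give $H_u=H_0$ for all such $u$. By \eqref{mv} and approximation, $G$ would be the linear operator $G_0'$. Then $\gamma_k\le\sup|\Lambda_0|\le1/\rho$, which is false. Thus $\cE$ has no accumulation point.

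\begin{lemma}\label{lem:band}
There are $\vartheta<1$ and compact symmetric sets $\cF\subset\operatorname{int}\cF'$, with $\cF'\cap\cE=\emptyset$, such that
\[\rho_0\|P_{\R\setminus\cF}(Gu-G\tilde u)\|_T\le\vartheta\|u-\tilde u\|_T\]
for all $T$ and all bounded $T$-periodic $u,\tilde u$.
\end{lemma}
\begin{proof}
By \eqref{lip}, it suffices to treat continuous inputs. Put $\tilde G=G-G_0'$. By \eqref{linok}, the linear part contributes at most $\rho_0/\rho<1$. We therefore need only make the Lipschitz constant of $P_{\R\setminus\cF}\tilde G$ small. By \eqref{lip}, that of $P_{\{|\omega|>B\}}\tilde G$ is at most $2\ell/B$.

For $\omega_0\in\cE$ and a continuous $T$-periodic $u$, let
\[\tilde H(t,s)=\int_s^t(H_u-H_0)(\tau,s)\,e^{i\omega_0(t-\tau)}d\tau .\]
The same integral over $[s,\infty)$ vanishes, because $\Lambda_{\sigma_su}(\omega_0)=\Lambda_0(\omega_0)$. Hence $|\tilde H(t,s)|\le ce^{-\lambda(t-s)}$. For continuous $T$-periodic $v$, the signal $\zeta(t)=\int_{-\infty}^t\tilde H(t,s)v(s)ds$ is $T$-periodic and satisfies
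\[\|\zeta\|_T\le c\|v\|_T,\qquad \dot\zeta-i\omega_0\zeta=(G'_u-G'_0)v .\]
By \eqref{mv}, the Lipschitz constant of $P_{\{|\omega-\omega_0|<2\delta\}}\tilde G$ is at most $c\delta$.

Choose $B$ large, and let $\cE_0$ be the finite set $\cE\cap[-B-1,B+1]$. Then choose $\delta$ small, and put
\begin{align*}
\cF&=\{|\omega|\le B:\ \dist(\omega,\cE_0)\ge2\delta\},\\
\cF'&=\{|\omega|\le B+1:\ \dist(\omega,\cE_0)\ge\delta\}.
\end{align*}
These sets have the required properties.
\end{proof}

\subsection{An approximate power balance}
Let $\Psi_T(\omega)=4\sin^2(T\omega/2)/(T\omega)^2$, with $\Psi_T(0)=1$. Parseval's identity gives $\sum_{\omega\in\Omega_T}\Psi_T(\omega-\nu)=1$ for every real $\nu$. For a finite measure $S$ on $\R$, define
\[S_T(\omega)=\int\Psi_T(\omega-\nu)\,dS(\nu),\qquad\omega\in\Omega_T.\]
Viewed as a measure, $S_T$ has the same mass as $S$ and converges weakly to $S$ as $T\to\infty$.

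\begin{lemma}\label{lem:approx}
There is an even probability measure $S$ on $\R$ with the following property. Let $T\ge1$, let $Q\subset\Omega_T$ be finite and symmetric, and let $W\subset\Omega_T\setminus\cF$ be symmetric. Then there are $(a,b)\in\mathcal C_T$ and an even sequence $\Delta\ge0$ such that
\begin{gather*}
a\le1_QS_T,\qquad a\le\rho_0^2b\ \text{ on }W,\\
\sqrt{S_T}\le\rho_0\sqrt b+\sqrt\Delta,\\
\textstyle\sum\Delta\le c\big(T^{-1}+\sum_{\omega\notin Q}S_T(\omega)\big).
\end{gather*}
The constant $c$ is independent of $T$, $Q$ and $W$.
\end{lemma}
\begin{proof}
\emph{Step 1: separation.} This step is in the spirit of the $S$-procedure \cite{treil}. Let $r\in\mathcal R_k$, let $u$ be bounded with $\|u\|_2=1$, and put $y=G_ru$. With hats denoting Fourier transforms, consider the pair of measures $\frac1{2\pi}(|\hat u|^2d\omega,|\hat y|^2d\omega)$ on $\R\cup\{\infty\}$. Let $\mathcal S$ be the weak-$*$ closed convex hull of these pairs. It is compact. We claim that some $(S,S')\in\mathcal S$ satisfies $S\le\rho_0^2S'$.

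Otherwise, separation from the cone of positive measures gives a continuous $w\ge0$ on $\R\cup\{\infty\}$ with
\[\max_{(S,S')\in\mathcal S}\int w\,d(\rho_0^2S'-S)<0 .\]
We may symmetrize $w$, add a small positive constant, and approximate it uniformly by a polynomial in $1/(1+\omega^2)$. Spectral factorization then gives $w=|D(i\omega)|^2$ with $D\in\mathcal D$. Hence $\gamma_k\le1/\rho_0$, a contradiction.

Fix such a pair. By the $L^2$ version of \eqref{lip}, $\int\omega^2dS'\le\ell^2$. Thus neither $S'$ nor $S$ has mass at infinity.

\emph{Step 2: periodization.} Take $r,u,y$ as above. For $\tau\in\R$, let $r^\tau,u^\tau,y^\tau$ be the $T$-periodic extensions of their restrictions to $[\tau,\tau+T)$. By Plancherel's theorem,
\[\int_\R|\widehat{u^\tau}(\omega)|^2d\tau=\frac1{2\pi}\int_\R\Psi_T(\omega-\nu)|\hat u(\nu)|^2d\nu,\]
and likewise for $y$.

Put $\bar u=e^{-\lambda|\cdot|/2}*|u|$, so that $\|\bar u\|_2\le c$. Apply Lemma \ref{lem:forget} to the pairs $(x_r,x_{r+u})$ and $(x_{r^\tau},x_{r^\tau+u^\tau})$. By \eqref{iss} and $T\ge1$,
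\[|\xi(\tau)|\le c\bar u(\tau),\quad|\tilde\xi(\tau)|=|\tilde\xi(\tau+T)|\le c\bar u(\tau+T).\]
Also $\int_\tau^t|u|\le e^{\lambda(t-\tau)/2}\bar u(\tau)$. Thus, for $\tau\le t<\tau+T$,
\[|(G_{r^\tau}u^\tau-y^\tau)(t)|\le ce^{-\lambda(t-\tau)/2}\big(\bar u(\tau)+\bar u(\tau+T)\big),\]
and consequently
\[\int_\R\|G_{r^\tau}u^\tau-y^\tau\|_T^2\,d\tau\le c/T.\]

Integrate over $\tau$ the pairs in $\mathcal C_T$ given by $(r^\tau,u^\tau)$. Then take a sequence of convex combinations whose measures converge to $(S,S')$. The first components converge pointwise to $S_T$ and have mass one, so they converge in $\ell^1$. By \eqref{tight}, a subsequence of the second components converges in $\ell^1$ to some $b_*$. The triangle inequality and Fatou's lemma give $\|\sqrt{b_*}-\sqrt{S'_T}\|^2\le c/T$. Since $S_T\le\rho_0^2S_T'$,
\begin{equation}\label{bstar}
(S_T,b_*)\in\mathcal C_T,\quad\big\|(\sqrt{S_T}-\rho_0\sqrt{b_*})_+\big\|^2\le c/T .
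\end{equation}

\emph{Step 3: filtering.} Let $(a,b)\in\mathcal C_T$, and let $a'$ be even with $0\le a'\le a$. Then there is $b'$ with $(a',b')\in\mathcal C_T$ and
\begin{equation}\label{filter}
\begin{aligned}
\|\sqrt b-\sqrt{b'}\|&\le\ell\,\|\sqrt a-\sqrt{a'}\|,\\
\rho_0\|1_W(\sqrt b-\sqrt{b'})\|&\le\vartheta\,\|\sqrt a-\sqrt{a'}\|.
\end{aligned}
\end{equation}
To see this, approximate $(a,b)$ by finite combinations of generators. Multiply the Fourier coefficients of each input by $\sqrt{a'/a}$, with $0/0=0$. Apply \eqref{lip} and Lemma \ref{lem:band}, and pass to a subsequence using \eqref{tight}.

Filtering $(S_T,b_*)$ gives $(a_0,b_0)$ with $a_0=1_QS_T$. Continue filtering, with $a_{j+1}=\min(a_j,\rho_0^2b_j)$ on $W$ and $a_{j+1}=a_j$ elsewhere. Put $\delta_j=\|\sqrt{a_j}-\sqrt{a_{j+1}}\|$. By \eqref{bstar} and \eqref{filter},
\[\textstyle\delta_0^2\le c\big(T^{-1}+\sum_{\omega\notin Q}S_T(\omega)\big).\]
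On $W$ we have $a_{j+1}\le\rho_0^2b_j$, so
\[0\le\sqrt{a_{j+1}}-\sqrt{a_{j+2}}\le\rho_0\big|\sqrt{b_j}-\sqrt{b_{j+1}}\big|.\]
Hence $\delta_{j+1}\le\vartheta\delta_j$. The pairs converge to some $(a,b)\in\mathcal C_T$ with $a\le\rho_0^2b$ on $W$ and $\|\sqrt b-\sqrt{b_0}\|\le\ell\delta_0/(1-\vartheta)$. The lemma follows with $\Delta=(\sqrt{S_T}-\rho_0\sqrt b)_+^2$.
\end{proof}

\subsection{Frequency mixers}
The defect $\Delta$ is small in total, but it may exceed the available power at individual harmonics. We now show how to move power between harmonics.

For finitely supported even sequences $g,g'\ge0$ on $\Omega_T$, write $g\pays g'$ if
\[g'-g\le\rho_1^2b-a\]
for some $(a,b)\in\mathcal C_T$ with $a$ finitely supported. This says that additional copies of \eqref{cell} can turn the spare power $g$ into $g'$. The relation is transitive, and it holds when $g\ge g'$. Such relations can be added and multiplied by nonnegative numbers. For $\omega\in\Omega_T$, put $[\omega]=1_{\{\omega\}}+1_{\{-\omega\}}$.

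A \emph{mixer} consists of an integer $h\ge1$, vectors $v_1,\dots,v_h\in\mathbb C^p$, and a vector $m\in\mathbb Z^h$. For $\nu\in\R^h$ and $\varphi\in(\R/2\pi\mathbb Z)^h$, put
\begin{align*}
u_{\nu,\varphi}(t)&=\textstyle\sum_{j=1}^h\re\big(v_je^{i(\nu_jt+\varphi_j)}\big),\\
L(\omega,\nu)&=\int\Lambda_{u_{\nu,\varphi}}(\omega)\,e^{-im\cdot\varphi}d\varphi,
\end{align*}
where $d\varphi$ has total mass one. The function $L$ is continuous, and it is analytic in $\omega$. The mixer is \emph{active} at $(\omega,\nu)$ if $L(\omega,\nu)\ne0$.

\begin{lemma}\label{lem:mix}
The following statements hold.
\begin{enumerate}
\item If a mixer is active at $(\omega^*,\nu^*)$, then there are a neighborhood $\mathcal O$ of this point and $c>0$ such that, for all $T$ and all $(\omega,\nu)\in\mathcal O\cap\Omega_T^{1+h}$,
\begin{equation}\label{mix}
c\Big([\omega-m\cdot\nu]+\sum_j[\nu_j]\Big)\pays[\omega].
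\end{equation}
\item Let $\cZ\subset\R$ have an accumulation point, let $\omega\notin\cE$, and let $\tau>0$. Then some mixer is active at a point $(\omega,\nu)$ with $\nu\in\cZ^h$ and $e^{i\tau m\cdot\nu}\ne1$. In particular, $m\neq0$.
\item Let $\cY,\cZ\subset\R$ each have an accumulation point, with $\cY$ symmetric. Suppose that $\omega\in\cY$ whenever some mixer is active at $(\omega,\nu)$ with $\nu\in\cZ^h$ and $\omega-m\cdot\nu\in\cY$. Then $\cY$ is dense in $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Choose $v\in\mathbb C^p$ with $L(\omega^*,\nu^*)v\ne0$, and put $\beta=\omega-m\cdot\nu$. Take $r=0$ and the input
\[u_{\nu,\varphi}(t)+\varepsilon\re\big(ve^{i(\beta t+\psi)}\big).\]
Let $Y(\varphi,\psi)$ be its steady-state output at time zero, so that $y(t)=Y(\varphi+\nu t,\psi+\beta t)$. Let $Y_{m,1}$ be the Fourier coefficient of $Y$ of index $(m,1)$. It vanishes at $\varepsilon=0$. Since $H_{u_{\nu,\varphi}}(0,s)=H_{u_{\nu,\varphi+s\nu}}(-s,0)$, its derivative at $\varepsilon=0$ is
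\[\frac12\int\!\!\int_{-\infty}^0H_{u_{\nu,\varphi}}(0,s)\,v\,e^{i\beta s-im\cdot\varphi}\,ds\,d\varphi=\frac12L(\omega,\nu)v .\]
Fix $\varepsilon$ so that $Y_{m,1}\ne0$ at $(\omega^*,\nu^*)$. By continuity, $|Y_{m,1}|$ is bounded away from zero on a neighborhood $\mathcal O$.

If $(\omega,\nu)\in\Omega_T^{1+h}$, these inputs are $T$-periodic. Average their pairs over $(\varphi,\psi)$ to obtain $(a,b)\in\mathcal C_T$. Clearly $a\le c([\beta]+\sum[\nu_j])$. As a function of $(\varphi,\psi)$, the harmonic $\hat y(\omega)$ has $Y_{m,1}$ as its Fourier coefficient of index $(m,1)$. Therefore $b(\omega)\ge|Y_{m,1}|^2$, which proves \eqref{mix}.

2) Suppose not. For all $v_1,\dots,v_h$ and $\nu\in\cZ^h$, the continuous function $\varphi\mapsto\Lambda_{u_{\nu,\varphi}}(\omega)$ then has the same Fourier coefficients as its translate by $\tau\nu$. Thus
\begin{equation}\label{shift}
\Lambda_{\sigma_\tau u}(\omega)=\Lambda_u(\omega)
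\end{equation}
for every finite sum $u$ of sinusoids with frequencies in $\cZ$.

These sums are dense, for $\|\cdot\|_*$, among the continuous $u$ with $e^{-\lambda|t|/2}u(t)\to0$ as $|t|\to\infty$. Indeed, a functional that annihilates them is a real vector measure $\mu$ with $\int e^{\lambda|t|/2}d|\mu|<\infty$. Its Fourier transform is analytic in a strip and vanishes on $\cZ$, so $\mu=0$.

By continuity, \eqref{shift} holds for all bounded continuous $u$. If $u$ has compact support, then $\|\sigma_{j\tau}u\|_*\to0$ as $j\to\infty$, so $\Lambda_u(\omega)=\Lambda_0(\omega)$. By density, this holds for all bounded continuous $u$. Hence $\omega\in\cE$, a contradiction.

3) The set $\cY'$ of accumulation points of $\cY$ is nonempty, closed and symmetric. The set $\Theta=\{\theta:\cY'+\theta=\cY'\}$ is a closed subgroup of $\R$. Suppose a mixer is active at some $(\omega,\nu)$ with $\nu\in\cZ^h$. The zeros of $L(\cdot,\nu)$ then have no accumulation point, so $\cY'+m\cdot\nu\subset\cY'$. By symmetry, $m\cdot\nu\in\Theta$. By statement 2, $\Theta$ is not contained in any group $\frac{2\pi}\tau\mathbb Z$. Therefore $\Theta=\R$ and $\cY'=\R$.
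\end{proof}

\subsection{Compensation of the defect}
Let $S$ be the measure of Lemma \ref{lem:approx}, and put $g_T=1_{\cF'}S_T$. The next lemma is the central step. Its constant $M$ is arbitrary, so a small fraction of $g_T$ covers any defect of total mass $O(1/T)$.

\begin{lemma}\label{lem:comp}
Suppose that $\cF\cap\supp S$ is infinite. Then there is an unbounded set $\mathcal T$ of periods such that, for every $M>0$ and all sufficiently large $T\in\mathcal T$,
\[g_T\pays\frac MT[\omega]\qquad\text{for all }\omega\in\cF'\cap\Omega_T .\]
\end{lemma}
\begin{proof}
\emph{Step 1: some power can be produced near any frequency.} Let $\cZ$ be the set of $\zeta\in\R$ with the following property. For every open interval $I\ni\zeta$, there is $c>0$ such that, for all large $T$, some probability distribution $\pi_T$ on $I\cap\Omega_T$ satisfies
\[\textstyle c\,g_T\pays\sum_\omega\pi_T(\omega)[\omega].\]
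The set $\cZ$ is closed and symmetric. It contains $\cF\cap\supp S$, because $S_T\to S$ weakly and $\cF\subset\operatorname{int}\cF'$. Thus it has an accumulation point.

Suppose a mixer is active at $(\omega,\nu)$, and that all $\nu_j$ and $\beta=\omega-m\cdot\nu$ belong to $\cZ$. Draw harmonics $\nu_j',\beta'$ independently from such distributions on small intervals around $\nu_j,\beta$. Averaging \eqref{mix} at $(\beta'+m\cdot\nu',\nu')$ shows that $\omega\in\cZ$. Statement 3 of Lemma \ref{lem:mix}, with $\cY=\cZ$, gives $\cZ=\R$.

For a bounded interval $J$, put $[J]=\sum_{\omega\in J\cap\Omega_T}[\omega]$. Let $\mathcal O$ be as in \eqref{mix}. Suppose that bounded intervals $I,J$ and a nonempty open box $\mathcal B\subset\R^h$ satisfy
\begin{equation}\label{box}
J\times\mathcal B\subset\mathcal O,\qquad J-m\cdot\mathcal B\subset I .
\end{equation}
Sum \eqref{mix} over $\omega\in J\cap\Omega_T$, noting that $\omega\mapsto\omega-m\cdot\nu$ is injective. Then average over $\nu\in\mathcal B$ with the distributions just obtained. For large $T$ this gives
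\begin{equation}\label{transport}
c[I]+c'Tg_T\pays[J].
\end{equation}
Here $c$ is the constant of \eqref{mix}. The constant $c'$ may depend on $\mathcal B$ and $J$, but not on $T$.

\emph{Step 2: one interval can be filled uniformly.} By statement 2 of Lemma \ref{lem:mix}, there are a mixer with $m\ne0$ and a point $\nu^*$ with $L(\cdot,\nu^*)\not\equiv0$. Since $\cF\cap\supp S$ is infinite and bounded, it contains some $\beta^*\ne0$ such that the mixer is active at $(\omega^*,\nu^*)$, where $\omega^*=\beta^*+m\cdot\nu^*$. Let $\mathcal O$ be the corresponding open neighborhood, and put
\[\nu(\beta,\omega)=\nu^*+(\omega-\beta-m\cdot\nu^*)\,m/|m|^2 .\]
Then $\omega-m\cdot\nu(\beta,\omega)=\beta$. Choose open intervals $I\ni\beta^*$ and $J\ni\omega^*$ so small that $I\subset\cF'\setminus\{0\}$ and $(\omega,\nu(\beta,\omega))\in\mathcal O$ for all $\beta\in\bar I$, $\omega\in\bar J$.

We have $S(I)>0$. The long-run average of $\int_I\sin^2(T\beta/2)\,dS(\beta)$ with respect to $T$ is $S(I)/2$. Hence the set $\mathcal T$ of periods for which this integral is at least $S(I)/4$ is unbounded.

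Partition $I$ into intervals $I_l$ of a small common length $\delta$, and put $\mu_l=\int_{I_l}\sin^2(T\beta/2)\,dS(\beta)$. For $\omega\in\Omega_T$, we have $\sin^2(T(\omega-\beta)/2)=\sin^2(T\beta/2)$. Therefore $S_T\ge4\mu_l/(\delta T)^2$ on $I_l\cap\Omega_T$, and
\begin{equation}\label{lobes}
g_T\ge\sum_l\frac{\mu_l}{\delta^2T^2}[I_l].
\end{equation}

Partition $J$ into at most $c/\delta$ intervals $J'$ of length at most $\delta/2$. For each $I_l$ and $J'$, with midpoints $\beta$ and $\omega$, take a small box $\mathcal B$ around $\nu(\beta,\omega)$. If $\delta$ is small, then \eqref{box} holds for $I_l$, $J'$ and $\mathcal B$. Summing \eqref{transport} over $J'$ gives
\[\frac c\delta[I_l]+c_\delta Tg_T\pays[J],\]
where $c$ is independent of $\delta$, and $c_\delta$ is independent of $T$. Multiply by $\mu_l/(\delta T^2)$, sum over $l$, and use \eqref{lobes}. For large $T\in\mathcal T$, we obtain
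\begin{equation}\label{flat}
\Big(c+\frac{c_\delta}{\delta T}\Big)g_T\pays\frac{S(I)}{4\delta T^2}[J].
\end{equation}

Call a bounded open interval $J_0$ \emph{cheap} if, for every $M$, we have $g_T\pays MT^{-2}[J_0]$ for all large $T\in\mathcal T$. In \eqref{flat} we can first take $\delta$ small and then $T$ large. Thus $J$ is cheap.

\emph{Step 3: cheap intervals are dense.} Their union $\cY$ is open, symmetric and nonempty. Multiplying \eqref{transport} by $MT^{-2}$ shows that, under \eqref{box}, an open interval $J$ is cheap whenever $I$ is. Statement 3 of Lemma \ref{lem:mix} therefore applies with $\cZ=\R$, and $\cY$ is dense.

\emph{Step 4: a prescribed harmonic can be produced.} Let $\omega^*\in\cF'$. Since $\omega^*\notin\cE$, some mixer with $m\ne0$ is active at a point $(\omega^*,\nu^*)$. As $\cY$ is open and dense, we can perturb $\nu^*$ so that all $\nu_j^*$ and $\omega^*-m\cdot\nu^*$ lie in $\cY$. Choose an open interval $J\ni\omega^*$ and cheap intervals $J_0,\dots,J_h$ such that \eqref{box} holds with $I=J_0$ and $\mathcal B=J_1\times\dots\times J_h$.

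Fix $\omega\in J\cap\Omega_T$, and average \eqref{mix} uniformly over $\nu\in\mathcal B\cap\Omega_T^h$. Each $\nu_j$ takes any given value with probability at most $c/T$. So does $\omega-m\cdot\nu$, because $m\ne0$. Hence
\[\frac cT\sum_{j=0}^h[J_j]\pays[\omega].\]
Since the $J_j$ are cheap, $g_T\pays MT^{-1}[\omega]$ for large $T\in\mathcal T$, uniformly in $\omega\in J\cap\Omega_T$. Finitely many such intervals $J$ cover the compact set $\cF'$.
\end{proof}

\subsection{Proof of part 2 of Theorems \ref{th:aut} and \ref{th:forced}}
We first find a self-sustaining pair under \eqref{linok}. By \eqref{tight} and $\rho_1<\rho$, it suffices to find $(a,b)\in\mathcal C_T$ with $a$ finitely supported, $a\le\rho_1^2b$, and $b\ne0$.

\emph{Case 1: $\cF\cap\supp S$ is finite.} Let $\nu_j$ be the atoms of $S$ in $\cF$, if there are any. By Dirichlet's approximation theorem, we can let $T\to\infty$ so that $e^{iT\nu_j}\to1$ for all $j$. Let $\omega_j\in\Omega_T$ be nearest to $\nu_j$, and let $Q_0$ be the set of these harmonics. Then $\Psi_T(\omega_j-\nu_j)\to1$. Thus $S_T$ is bounded away from zero on $Q_0$, and these atoms contribute $o(1)$ to the mass of $S_T$ outside $Q_0$.

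For $\nu\notin\cF$, we have $\sum_{\omega\in\cF\cap\Omega_T}\Psi_T(\omega-\nu)\to0$. By dominated convergence, the mass of $S_T$ on $\cF\setminus Q_0$ tends to zero. We can therefore choose a finite symmetric $W\subset\Omega_T\setminus\cF$ such that the mass of $S_T$ outside $Q=Q_0\cup W$ tends to zero.

Lemma \ref{lem:approx} now gives pairs with $\sum\Delta\to0$. For large $T$, we have $b\neq0$ and $a\le S_T\le\rho_1^2b$ on $Q_0$. Also $a\le\rho_0^2b$ on $W$, and $a=0$ outside $Q$. This is the required pair.

\emph{Case 2: $\cF\cap\supp S$ is infinite.} Take $T\in\mathcal T$ large. Apply Lemma \ref{lem:approx} with $W=\Omega_T\setminus\cF'$, and with $Q$ so large that $\sum\Delta\le c/T$. Put $\eta=\rho_1/\rho_0-1>0$. By Young's inequality, $(1+\eta)S_T\le\rho_1^2b+c\Delta$. Since $a\le S_T$, and $a\le\rho_0^2b$ on $W$, we get
\[\rho_1^2b-a\ge\eta g_T-c\,1_{\cF'}\Delta .\]
Now $1_{\cF'}\Delta=\frac12\sum_{\omega\in\cF'\cap\Omega_T}\Delta(\omega)[\omega]$. Lemma \ref{lem:comp}, with $M$ large, gives $\frac\eta2g_T\pays c\,1_{\cF'}\Delta$. Add to $(a,b)$ the pair that realizes this relation. The sum has a finitely supported first component and satisfies $\rho_1^2b-a\ge\frac\eta2g_T$. Since $g_T$ is nonnegative and nonzero, this is the required pair.

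\emph{The periodic solutions.} Lemma \ref{lem:real} now gives a solution of \eqref{loop}. Put $d=r-A(Gr_j)_j$. Then $(x_{r_j})_j$ and $(x_{r_j+u_j})_j$ are $T$-periodic solutions of \eqref{net}. They are distinct because $u\ne0$. This proves Theorem \ref{th:forced}.

If $k=0$, then $d=0$. The second solution is nonconstant unless $\supp a=\{0\}$. In that remaining case, the first paragraph of the proof of Lemma \ref{lem:real} gives a constant input $v$ with $\rho|Gv|>|v|$. By \eqref{mv}, $Gv=\int_0^1\Lambda_{\theta v}(0)v\,d\theta$. Hence $\rho|\Lambda_{\theta v}(\omega)v|>|v|$ for some $\theta$ and some small $\omega>0$.

Take $T=2\pi/\omega$. For small $\varepsilon$, the pair of the input $\theta v+\varepsilon v\cos\omega t$ satisfies $a<\rho^2b$ at $\pm\omega$. Adding a large multiple of the pair of the constant input $v$ makes this true at $0$ as well. Lemma \ref{lem:real} then gives a nonconstant periodic solution, which proves Theorem \ref{th:aut}. \hfill$\blacksquare$

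\section{Examples}
In this section, $\phi:\R\to\R$ is a $\mathcal C^1$ function with a bounded derivative and $\phi(0)=0$.

First, the two thresholds can differ from each other and from the threshold of the linearization. Let $\phi$ be bounded, and consider
\[\dot x=-x+\phi(u),\qquad y=x,\]
on a large interval $X=[-R,R]$. Both assumptions hold, and
\[\gamma_0=\sup_{u\ne0}|\phi(u)/u|,\qquad\gamma_1=\sup_u|\phi'(u)|.\]
The upper bounds follow from $D=1$. For the lower bounds, take $N=1$ and $A=(u-\tilde u)/(\phi(u)-\phi(\tilde u))$. This network has two equilibria for a suitable constant $d$, and $d=0$ if $\tilde u=0$. Part 1 of the theorems then gives the bounds. The linearization has gain $|\phi'(0)|$.

Second, the frequency weight cannot be omitted. For $\varepsilon>0$, consider
\[\dot x_1=-x_1+u,\quad\dot x_2=-\varepsilon x_2+\varepsilon\phi(u-x_1),\quad y=x_2 .\]
Let $\phi(s)$ equal $s$ for $s\ge0$, $s+s^2$ on $[-1,0]$, and $-s-1$ for $s\le-1$. Assumption \ref{as1} holds with $X=\R^2$. A fast sinusoid of large amplitude is rectified, and the mean output is asymptotically $2/\pi$ times that amplitude. Long bursts of such inputs show that the unweighted gain is at least $2\sqrt2/\pi$, for every $\varepsilon$.

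For $D(s)=(s+\delta)/(s+1)$, we have $\|u-x_1\|_2\le\|Du\|_2$. Since $|\phi(s)|\le|s|$, letting $\delta\to0$ gives
\[\gamma_0\le\sup_\omega\Big|\frac{i\omega\varepsilon}{(i\omega+1)(i\omega+\varepsilon)}\Big|=\frac{\varepsilon}{1+\varepsilon}.\]
The right-hand side is $\sup|\Lambda_0|$, and small inputs in \eqref{gain} show that $\gamma_0\ge\sup|\Lambda_0|$. The exact threshold is therefore $1+1/\varepsilon$, while the unweighted test certifies at most $\pi/(2\sqrt2)$.

Finally, consider the voltage equation of the FitzHugh--Nagumo model studied in \cite{arkhis}, with a saturated input:
\[\dot x=x-\frac{x^3}3+c_0+\phi(u),\qquad y=x,\]
where $\sup|\phi|<c_0-\frac23$. Take $X=[-R,R]$ with $R$ large. For $x\le2$, the right-hand side is bounded below by a positive constant. Every solution therefore enters $[2,R]$ within a fixed time and stays there. On that interval the Jacobian is at most $-3$. After the equilibrium is moved to the origin, both assumptions hold, although the Jacobian is positive on part of $X$. All steady-state responses lie in $[2,R]$, so $\gamma_1\le\frac13\sup|\phi'|$. By Theorem \ref{th:forced}, if $\rho\sup|\phi'|<3$, then all networks with $|A|\le\rho$ are IES on $X^N$ with common constants.

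\section{Conclusion}
For subsystems satisfying Assumption \ref{as1}, the frequency-weighted small-gain test gives the exact stability threshold for the family of all autonomous networks with constant norm-bounded coupling. Beyond this threshold, a finite network has a periodic orbit. Under Assumption \ref{as2}, the incremental test is exact in the same sense for IES under external inputs. Two questions remain open: how large the oscillating network must be, and what the exact threshold is when the coupling matrix is required to be symmetric or sparse.

\end{document}
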